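# ON THE MINIMAX CONTROL PROBLEM FOR THE VON KÁRMÁN PLATE: SOLVABILITY UNDER LARGE PERPENDICULAR LOADS

Claude

*Autonomous unpublished manuscript*

*Summary.* Bock, Hlaváček and Lovíšek [1] posed the problem of choosing the load on a von Kármán plate so that the largest cost over all its equilibria is minimal. Their Theorem 4.1 solves only a modified problem. We decide the solvability of the original one, under their assumption on the edge forces, for bounded closed convex sets of loads which contain zero and span a dense subspace of $L^2$. It is solvable for all cost functionals of their class if and only if every admissible load has just one equilibrium. For centred balls and symmetric pointwise bounds there is a finite positive threshold. Below it the problem is always solvable, and above it there is no solution for an open set of tracking targets.

The penalized controls of [1] nevertheless form a minimizing family for the original problem, with an algebraic rate for Lipschitz costs on finite-dimensional polytopes. For balls of loads we also remove the smallness condition from the normal optimality conditions of [1], except for a locally finite set of radii which does not depend on the cost.

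*Key words:* optimal control, von Kármán equations, minimax problem, nonexistence, penalization, normal multipliers.

*AMS Subject classification:* 49J35, 49K20, 74K20.

## 1. THE STATE PROBLEM AND THE LOSS OF UNIQUENESS

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. We consider the system
$$\Delta^2y=[\Phi,y]+v,\qquad \Delta^2\Phi=-[y,y],$$
where $[u,w]=u_{11}w_{22}+u_{22}w_{11}-2u_{12}w_{12}$, with the mixed boundary conditions of [1], [6].

The deflections belong to a closed subspace $V$, $H_0^2(\Omega)\subset V\subset H^2(\Omega)$. Its scalar product $((\cdot,\cdot))$ gives a norm $\|\cdot\|$ equivalent to that of $H^2(\Omega)$. We write $(\cdot,\cdot)_0$ and $|\cdot|_0$ in $L^2(\Omega)$, and $\|\cdot\|_{1,4}$ in $W^{1,4}(\Omega)$. On $H^2_0(\Omega)$ we use $((u,w))_0=(\Delta u,\Delta w)_0$ and the norm $\|\cdot\|_0$.

Let $F\in H^2(\Omega)$ be the stress function of the edge forces, and put
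$$B(u,v,w)=\int_\Omega\big[u_{12}(v_2w_1+v_1w_2)-u_{22}v_1w_1-u_{11}v_2w_2\big]\,dx .$$
The elements $Mv,Ly,C(y)\in V$ and $C_2(y,w)\in H_0^2(\Omega)$ are defined by
$$((Mv,\varphi))=(v,\varphi)_0,\qquad ((Ly,\varphi))=B(F,y,\varphi),$$
$$((C_2(y,w),\psi))_0=B(y,w,\psi),\qquad ((C(y),\varphi))=B(C_2(y,y),y,\varphi)$$
for all $\varphi\in V$, $\psi\in H_0^2(\Omega)$. The weak form of the state problem is
$$G(y):=y-Ly+C(y)=Mv. \tag{1.1}$$
As in [1], **we assume throughout** that
$$((Ly,y))\le\gamma\|y\|^2\quad\text{for all }y\in V,\qquad \gamma<1. \tag{1.2}$$

The operator $M$ is compact and injective, and its range is dense. If one of $u,v,w$ lies in $H_0^2(\Omega)$, integration by parts shows that $B(u,v,w)=\int_\Omega[u,v]w\,dx$ and that $B$ is symmetric in all three arguments. By Hölder's inequality, $L$ and the trilinear map generating $C$ are therefore bounded with respect to $\|\cdot\|_{1,4}$ in each argument. The imbedding $V\subset W^{1,4}(\Omega)$ is compact, so for every $\alpha>0$
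$$\|d\|_{1,4}^2\le\alpha\|d\|^2+c_\alpha|d|_0^2,\qquad d\in V. \tag{1.3}$$

Moreover, $G$ is the gradient of
$$E(y)=\tfrac12\|y\|^2-\tfrac12((Ly,y))+\tfrac14\|C_2(y,y)\|_0^2 .$$
Thus $G'(y)$ is a selfadjoint compact perturbation of the identity, and
$$((C'(y)z,z))=2\|C_2(y,z)\|_0^2+((C_2(y,y),C_2(z,z)))_0=((C'(z)y,y)). \tag{1.4}$$

**Definition 1.1.** The solutions of (1.1) are the *states* of the load $v$, and their set is $S(v)$. A state $y$ is *nondegenerate* if $G'(y)$ is invertible. A load is *simple* if it has exactly one state and this state is nondegenerate.

**Lemma 1.1.** (i) *Every $S(v)$ contains a state with $G'(y)\ge0$. All states satisfy $\|y\|\le(1-\gamma)^{-1}c_0|v|_0$, where $c_0$ is the norm of the imbedding $V\subset L^2(\Omega)$.*

(ii) *If $v_n\rightharpoonup v$, $\{y_n\}$ is bounded and $G(y_n)-Mv_n\to0$, then a subsequence of $\{y_n\}$ converges strongly to an element of $S(v)$.*

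(iii) *The loads whose states are all nondegenerate form an open set, on which the number of states is finite and locally constant. In particular, the simple loads form an open set containing $0$.*

*Proof.* The functional $E-(v,\cdot)_0$ is coercive and weakly lower semicontinuous, and a minimizer is a state with $G'\ge0$. The estimate follows by testing (1.1) with $y$.

In (ii), choose a weakly convergent subsequence. Along it $Ly_n$, $C(y_n)$ and $Mv_n$ converge strongly, and hence so does $y_n$.

Assertion (iii) follows from (ii) and the inverse function theorem, together with $S(0)=\{0\}$ and $G'(0)=I-L$. ∎

Quittner [11] proved that the singular set of $G$ and its image are nowhere dense. We shall need more: degenerate states can be turned into unstable ones by small admissible changes of the load. The mechanism is wrinkling, which goes back to Morozov's nonuniqueness result for the circular plate [10].

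**Lemma 1.2.** *If $C_2(z,z)\ne0$, then $((C'(z)\eta,\eta))<0$ for some $\eta\in V$. This applies to every $z\neq0$ in the kernel of some $G'(y)$.*

*Proof.* Put $g=C_2(z,z)$ and suppose that $C'(z)\ge0$. For $\chi\in C_0^\infty(\Omega)$ let $\eta^n=n^{-1}\chi\sin nx_1$. From $B(z,\eta^n,\psi)=\int_\Omega[z,\psi]\eta^n\,dx$ we get
$$\|C_2(z,\eta^n)\|_0\le c\|z\|\max|\eta^n|\to0 .$$
Hence (1.4) gives
$$0\le\lim_{n\to\infty}B(g,\eta^n,\eta^n)=-\tfrac12\int_\Omega g_{22}\chi^2\,dx .$$
Thus $g_{22}\le0$ a.e. Since $g\in H_0^2(\Omega)$, the integral of $g_{22}$ is zero. So $g_{22}=0$, and therefore $g=0$.

For the second assertion, $C_2(z,z)=0$ implies $((G'(y)z,z))\ge(1-\gamma)\|z\|^2$ by (1.2) and (1.4). ∎

**Lemma 1.3.** *Let $p$ be a smooth map from an open subset of a Hilbert space into $L^2(\Omega)$. Suppose that $p'(b_0)$ has dense range and that $y\in S(p(b_0))$ is degenerate. Then arbitrarily near $(y,b_0)$ there are pairs $(y',b)$ such that $y'\in S(p(b))$ and $G'(y')$ is invertible and has a negative eigenvalue.*

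*Proof.* The derivative of $(y',b)\mapsto G(y')-Mp(b)$ at $(y,b_0)$ is surjective, because its range is dense and contains a closed subspace of finite codimension. The zeros of this map thus form a manifold $X$ near $(y,b_0)$. The first components of its tangent vectors at that point make up
$$D=\{\eta\in V\mid G'(y)\eta\in\operatorname{ran}Mp'(b_0)\}.$$
A dense subspace intersects a closed subspace of finite codimension densely. Applying this to $\operatorname{ran}G'(y)$, we see that $D$ is dense in $V$.

Take $0\ne z\in\ker G'(y)$ and put $q(\eta)=((G'(y+\eta)z,z))$. By (1.4), $q(\eta)$ is the sum of a linear form and $((C'(z)\eta,\eta))$. By Lemma 1.2, its lowest nonzero homogeneous part $q_*$ is negative on a nonempty open set.

Let $\delta(\eta)$ be the determinant of the Schur complement of $G'(y+\eta)$ on $\ker G'(y)$. It is analytic near $0$ and vanishes exactly when $G'(y+\eta)$ is not invertible. It is not identically zero, since $G'(\lambda y)=I-L+\lambda^2C'(y)$ is invertible for $\lambda$ outside a discrete set. Its lowest nonzero homogeneous part $\delta_*$ is therefore nonzero on a dense open set.

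Choose $\eta\in D$ with $q_*(\eta)<0$ and $\delta_*(\eta)\ne0$. Along a curve in $X$ with first component $y+s\eta+o(s)$, we have $q<0$ and $\delta\ne0$ for small $s>0$. ∎

**Theorem 1.1.** *Let $W=-W\subset L^2(\Omega)$ be bounded, closed and convex, with dense linear span. Put*
$$\varrho_*=\inf\{\varrho>0\mid \text{some load in }\varrho W\text{ has a degenerate state}\}.$$
*Then $0<\varrho_*<\infty$. For $\varrho<\varrho_*$ all loads in $\varrho W$ are simple. For $\varrho>\varrho_*$ there is a nonempty relatively open subset of $\varrho W$ whose loads have several states.*

*Proof.* Lemma 1.1(iii) and the connectedness of $\varrho W$ give $\varrho_*>0$ and the assertion for $\varrho<\varrho_*$.

Observe next that a nondegenerate state with a negative eigenvalue persists under small changes of the load. By Lemma 1.1(i), all these loads have several states.

Take $z\in C_0^\infty(\Omega)$ with $[z,z]\not\equiv0$. By Lemma 1.2, $G'(\lambda z)=I-L+\lambda^2C'(z)$ is invertible and has a negative eigenvalue for a suitable large $\lambda$. The image under $G$ of a small neighbourhood of $\lambda z$ is open, so it meets the range of $M$. We obtain a nonempty open set of loads with several states. It meets the dense set $\bigcup_\varrho\varrho W$, whence $\varrho_*<\infty$.

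If $\varrho>\varrho_*$, some $v\in\varrho'W$ with $\varrho'<\varrho$ has a degenerate state. Let $\{w_i\}_{i\ge1}$ be dense in $W$. The map
$$p(b)=v+(\varrho-\varrho')\sum_i2^{-i}b_iw_i$$
takes the unit ball of $\ell^2$ into $\varrho W$. Lemma 1.3 and the observation above complete the proof. ∎

## 2. NECESSARY CONDITIONS IN NORMAL FORM

From now on $U_{ad}\subset L^2(\Omega)$ is nonempty, closed and convex, and $|v|_0\le K$ on $U_{ad}$. By Lemma 1.1, $S(U_{ad})$ is compact in $V$. Let $\mathscr J:V\to\mathbb R$ and $j:L^2(\Omega)\to\mathbb R$ be given.

**Problem $P_1$.** Minimize $\mathscr J(y)+j(v)$ subject to $v\in U_{ad}$, $y\in S(v)$.

Suppose that $\mathscr J,j$ are continuously Fréchet differentiable, $j$ is convex and $(y_0,u)$ solves $P_1$. By [1, Theorem 3.2] there are $\lambda_0\ge0$ and $z\in V$, not both zero, such that
$$G'(y_0)z=-\lambda_0\nabla\mathscr J(y_0),\qquad(\lambda_0j'(u)-z,v-u)_0\ge0\quad\forall v\in U_{ad}. \tag{2.1}$$

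The normal form $\lambda_0=1$ is obtained in [1] for small $u$, and in [9] for nondegenerate $y_0$. For second order equations, Bonnans and Casas [2] and Vexler [13] obtain it by unique continuation, when the control can be varied on part of the domain. Our argument follows instead the idea of the analytic Morse–Sard theorem of Fučík, Nečas, Souček and Souček [4].

**Theorem 2.1.** *For each $v_c\in L^2(\Omega)$ there is a set $\mathscr E\subset(0,\infty)$, independent of $\mathscr J$ and $j$, with only finitely many points in each bounded interval and with the following property. If $U_{ad}=\{v\mid|v-v_c|_0\le\varrho\}$ and $0<\varrho\notin\mathscr E$, then every nonzero pair $(\lambda_0,z)$ in (2.1) has $\lambda_0>0$.*

*Proof.* Put
$$\mathscr A=\{(y,e)\in V\times V\mid G(y)=M(v_c+e),\ G'(y)e=0\},$$
and let $\mathscr E$ be the set of nonzero values of $|e|_0$ on $\mathscr A$. If $\lambda_0=0$, then $G'(y_0)z=0$ and $u$ maximizes $(z,\cdot)_0$ on the ball. Hence $u-v_c=\varrho z/|z|_0$ and $\varrho\in\mathscr E$.

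Each set $\mathscr A\cap\{|e|_0\le b\}$ is compact. Indeed, on it $y$ ranges in a compact set and $e=Le-C'(y)e$. Thus $\|e\|\le c\|e\|_{1,4}$, and (1.3) bounds $\|e\|$. The same equation then gives compactness. It remains to prove that $|e|_0$ is locally constant on $\mathscr A$.

Along a differentiable arc in $\mathscr A$ we have $G'(y)\dot y=M\dot e$, and so
$$(e,\dot e)_0=((e,M\dot e))=((G'(y)e,\dot y))=0. \tag{2.2}$$
The map defining $\mathscr A$ is polynomial, and its derivative is a compact perturbation of the identity. By the Lyapunov–Schmidt reduction, $\mathscr A$ is locally an analytic subset of a finite-dimensional analytic manifold.

If $|e|_0$ were not constant near $(\bar y,\bar e)\in\mathscr A$, this point would lie in the closure of the semianalytic set $\mathscr A\cap\{|e|_0^2\ne|\bar e|_0^2\}$. By the curve selection lemma [3], a $C^1$ arc would start at $(\bar y,\bar e)$ and otherwise lie in that set. This contradicts (2.2). ∎

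Exceptional radii do occur for suitable centres; see Remark 4.2.

## 3. PENALIZATION OF THE COST INVOLVING ALL STATES

Let $\mathscr J$ be weakly continuous and $j$ weakly lower semicontinuous, both in the sequential sense. Put
$$J(v)=\max_{y\in S(v)}\mathscr J(y)+j(v),\qquad m=\inf_{U_{ad}}J .$$

**Problem $P_2$.** Find $u\in U_{ad}$ with $J(u)=m$.

Let $r=(1-\gamma)^{-1}c_0K$ and $V_r=\{y\in V\mid\|y\|\le r\}$. For $\varepsilon>0$ the functional
$$J_\varepsilon(v)=\sup_{y\in V_r}\Big[\mathscr J(y)+j(v)-\frac1\varepsilon\|G(y)-Mv\|\Big]$$
has a minimizer $u_\varepsilon\in U_{ad}$ [1, Lemma 4.2]. We write $m_\varepsilon=J_\varepsilon(u_\varepsilon)$.

Theorem 4.1 of [1] yields weak limits $u$ of these minimizers which solve a modified Problem $P_2'$: the inequality $\mathscr J(y)+j(u)\le m$ holds for *at least one* $y\in S(u)$. Every solution of $P_1$ has this property too, so it does not decide $P_2$.

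Convergence of regularized values is familiar in pessimistic bilevel optimization; see Lignola and Morgan [8]. Pointwise Hölder estimates for polynomial bilevel problems appear in [7]. To obtain a rate when $m$ need not be attained, we use an estimate which is uniform in the load but allows the load to be shifted.

**Lemma 3.1.** *Let $\Pi\subset U_{ad}$ be the convex hull of finitely many loads. There are $c,\theta>0$ such that for all $v\in\Pi$ and $\delta>0$ some $v'\in\Pi$ satisfies $|v'-v|_0\le c\delta^\theta$ and*
$$\operatorname{dist}(y,S(v))\le c\delta^\theta\quad\text{whenever}\quad y\in V_r,\ \|G(y)-Mv'\|\le\delta .$$

*Proof.* By boundedness it suffices to treat small $\delta$. Put $N=C-L$. The elements $N(y)$, $N'(y)h$, $Mv$ with $\|y\|\le r+2$, $\|h\|\le1$, $|v|_0\le K+1$ form a relatively compact set. Choose an orthogonal projection $P$ of finite rank such that $Q=I-P$ maps this set into the ball of radius $1/4$.

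For $\xi\in PV$, $\|\xi\|<r+1$, and $|v|_0<K+1$, the map $\zeta\mapsto QMv-QN(\xi+\zeta)$ is a contraction of the unit ball of $QV$, with constant $1/4$. Its fixed point $\zeta(\xi,v)$ is analytic and Lipschitz in $(\xi,v)$. Put
$$Y(\xi,v)=\xi+\zeta(\xi,v),\qquad g(\xi,v)=G(Y(\xi,v))-Mv\in PV .$$
If $y\in V_r$, $v\in\Pi$ and $\|G(y)-Mv\|\le\delta$, the contraction estimate gives
$$\|y-Y(Py,v)\|\le2\delta,\qquad\|g(Py,v)\|\le c_1\delta. \tag{3.1}$$

Define the nonempty compact sets $Z_\delta(v)=\{\xi\in PV\mid\|\xi\|\le r,\ \|g(\xi,v)\|\le\delta\}$ and the function
$$\omega(\delta)=\sup_{v\in\Pi}\,\inf_{v'\in\Pi}\Big[|v'-v|_0+\max_{\xi\in Z_\delta(v')}\operatorname{dist}(\xi,Z_0(v))\Big].$$
The pairs $(v,Z_0(v))$ form a totally bounded set when the Hausdorff metric is used in the second component. Given $\alpha>0$, choose a finite $\alpha$-net $(v_i,Z_0(v_i))$. For small $\delta$, every $Z_\delta(v_i)$ lies within distance $\alpha$ of $Z_0(v_i)$. Taking $v'$ among the $v_i$ gives $\omega(\delta)\le3\alpha$. Thus $\omega(\delta)\to0$ as $\delta\to0$.

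The function $\omega$ is definable in the structure $\mathbb R_{an}$ of restricted analytic functions. Such a function with limit zero at $0+$ is $O(\delta^\theta)$ for some $\theta\in(0,1]$; see [3]. Choose $v'$ realizing, up to $\delta$, the infimum belonging to $c_1\delta$. The assertion follows from (3.1), the Lipschitz continuity of $Y$ and the inclusion $Y(Z_0(v),v)\subset S(v)$. ∎

**Theorem 3.1.** (i) *We have $m\le J(u_\varepsilon)\le m_\varepsilon\to m$ as $\varepsilon\to0$.*

(ii) *If $\varepsilon_n\to0$ and $u_{\varepsilon_n}\rightharpoonup u$, then $\mathscr J(y)+j(u)\le m$ for every limit point $y$ of states of the $u_{\varepsilon_n}$. Such points exist, belong to $S(u)$ and include all nondegenerate states of $u$.*

(iii) *Let $\mathscr J$ be Lipschitz on $V_r$ and $j$ Lipschitz on $U_{ad}$. If $U_{ad}$ is the convex hull of finitely many loads, or if $P_2$ has a solution, then $m_\varepsilon-m\le c\varepsilon^\theta$ for some $c,\theta>0$. In the first case $\theta$ does not depend on the cost.*

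*Proof.* Clearly $J\le J_\varepsilon$. The supremum defining $J_\varepsilon(v)$ may be restricted to those $y$ for which
$$\|G(y)-Mv\|\le\varepsilon\big(\sup_{V_r}\mathscr J-\inf_{V_r}\mathscr J\big), \tag{3.2}$$
since the others give less than $J(v)$. By Lemma 1.1(ii), $J_\varepsilon(v)\to J(v)$ for fixed $v$. Hence $\limsup m_\varepsilon\le J(v)$ for all $v\in U_{ad}$, which proves (i).

Assertion (ii) follows from (i), Lemma 1.1(ii) and the semicontinuity of $j$. For nondegenerate states we use $Mu_{\varepsilon_n}\to Mu$ and the inverse function theorem.

Finally, (3.2) and Lemma 3.1 give $m_\varepsilon\le J_\varepsilon(v')\le J(v)+c\varepsilon^\theta$ for all $v\in\Pi$. Take $\Pi=U_{ad}$, or let $\Pi$ consist of one solution of $P_2$. ∎

## 4. SOLVABILITY OF THE MINIMAX PROBLEM

Pessimistic problems without solutions are well known [8]. We shall show that for the plate they arise whenever uniqueness fails, provided that
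$$0\in U_{ad}\quad\text{and the linear span of }U_{ad}\text{ is dense in }L^2(\Omega). \tag{4.1}$$
Let $U_{mult}$ be the set of admissible loads with more than one state. Its interior is understood relative to $U_{ad}$, in the norm topology.

The essential step is to find a ray of loads on which new states appear away from the old one, while the old one remains nondegenerate.

**Lemma 4.1.** *Let (4.1) hold and let $U_{mult}$ have an interior point. Then there are $w\in U_{ad}$, $t_*\in(0,1)$ and distinct states $y_1,y_2$ of $v_*=t_*w$ such that:*

(a) *for $0\le t<t_*$ the load $tw$ is simple, and its state tends to $y_1$ as $t\uparrow t_*$;*

(b) *$G'(y_1)$ is positive definite;*

(c) *for $t>t_*$ near $t_*$ the load $tw$ has a nondegenerate state which tends to $y_2$ as $t\downarrow t_*$;*

(d) *every load near $v_*$ has finitely many states.*

*Proof.* **Step 1: transversal rays.** Call $w\in L^2(\Omega)$ *transversal* if the map $(y,t)\mapsto G(y)-tMw$ has a surjective derivative at all its zeros with $0\le t\le1$. By Lemma 1.1(ii), this is an open condition on $w$.

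For transversal $w$, the zeros with $0<t<1$ form a one-dimensional analytic manifold. Its regular parametrizations $(y(s),t(s))$ satisfy
$$G'(y)\dot y=\dot t\,Mw. \tag{4.2}$$
The state $y(s)$ is degenerate exactly when $\dot t(s)=0$. In that case $\dot y$ spans $\ker G'(y)$, and surjectivity gives $(w,\dot y)_0\ne0$.

The function $t$ is not constant on any arc. Otherwise, by analyticity, it would be constant on a whole component. This component would be compact, and at a maximum of $(w,y)_0$ on it we would have $\dot t=(w,\dot y)_0=0$, which is impossible. Consequently $S(tw)$ is discrete, hence finite, for $0<t<1$.

Let $v_0$ be an interior point of $U_{mult}$ and let $\{w_i\}_{i\ge1}$ be dense in $U_{ad}$. For $a$ in the open unit ball of $\ell^2$ put
$$w(a)=(1-\lambda)v_0+\lambda\sum_i2^{-i-1}(1+a_i)w_i .$$
By (4.1), these loads are admissible and $w'(a)$ has dense range. We fix $\lambda>0$ so small that all of them are interior points of $U_{mult}$. Then
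$$t_*(a)=\min\{t\ge0\mid tw(a)\text{ is not simple}\}\in(0,1).$$

As in Lemma 1.3, the map $(y,t,a)\mapsto G(y)-tMw(a)$ is a submersion for $t>0$. The projection of its zero manifold to $a$ is a smooth Fredholm map of index one between separable manifolds. By the Sard–Smale theorem [12], its regular values are dense. For such $a$ the load $w(a)$ is transversal, the condition at $t=0$ being automatic.

**Step 2: a ray of least degeneracy.** Let $w(a)$ be transversal. Take a limit point $y_1(a)$ of the state of $tw(a)$ as $t\uparrow t_*(a)$; then $G'(y_1(a))\ge0$. Parametrize the arc through $(y_1(a),t_*(a))$ with $s=0$ at this point.

The analytic function $t(s)$ assumes values below $t_*(a)$ arbitrarily near $s=0$, and none of them twice. It is therefore strictly monotone near $0$, and we take it increasing. In particular, (a) holds. Let $k(a)\ge0$ be the order of the zero of $\dot t$ at $0$.

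Choose a transversal $w(a)$ for which $k=k(a)$ is least. We claim that $k=0$.

Suppose that $k>0$. By the implicit function theorem, for $a'$ near $a$ the zeros near $(y_1(a),t_*(a))$ form arcs $(y(s,a'),t(s,a'))$, $|s|\le s_1$, depending analytically on $a'$. After shrinking the neighbourhoods, $w(a')$ is transversal and
$$\partial_s^{k+1}t\ne0,\qquad\dot t(\pm s_1,a')>0,\qquad t(-s_1,a')<t_*(a'). \tag{4.3}$$
The last inequality holds because the loads $tw(a)$, $0\le t\le t(-s_1,a)$, form a compact subset of the open set of simple loads.

On these arcs the bottom of the spectrum of $G'(y)$ is a simple eigenvalue $\mu$, with a continuous unit eigenvector $z$. From (4.2),
$$\mu\,((\dot y,z))=\dot t\,(w(a'),z)_0 .$$
By Step 1, both scalar products are nonzero at $(0,a)$, and hence throughout a small neighbourhood. For $a'=a$ and $s<0$ both $\mu$ and $\dot t$ are positive. Thus $\mu$ and $\dot t$ have the same sign throughout.

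Apply Lemma 1.3 to $p(t,a')=tw(a')$. It gives $a'$ near $a$ and $|s'|<s_1$ at which $\mu<0$, so that $\dot t(s',a')<0$. By (4.3), $\dot t(\cdot,a')$ has at least two distinct zeros. By Rolle's theorem it has at most $k$ zeros counted with multiplicity. Each zero therefore has order less than $k$.

The load corresponding to $s'$ is not simple, so $t(s',a')\ge t_*(a')$. Hence there is a first $s_0>-s_1$ with $t(s_0,a')=t_*(a')$. The preceding points of the arc are the states of simple loads, so $y(s_0,a')=y_1(a')$. Thus $k(a')<k$, a contradiction. This proves $k=0$, and with it (b).

**Step 3: the new states.** The load $v_*$ is not simple although $y_1$ is nondegenerate, so it has another state $y_2$. By (a), $t\ge t_*$ on the arc through $(y_2,t_*)$ near this point. Being analytic and nonconstant, $t$ has a strict minimum there, and $\dot t\ne0$ at the neighbouring points. This proves (c).

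Finally, $v/t_*$ is transversal for $v$ near $v_*$, so Step 1 gives (d). ∎

We shall use the tracking functionals
$$\mathscr J(y)=|y-y_d|_0^2,\qquad j(v)=\nu|v-v_d|_0^2,\qquad y_d,v_d\in L^2(\Omega),\quad\nu\ge0. \tag{4.4}$$
They satisfy all the assumptions of [1, Theorem 4.1]. We can now state our main result.

**Theorem 4.1.** *Let (1.2) hold, and let the bounded closed convex set $U_{ad}$ satisfy (4.1).*

(i) *The following statements are equivalent:*

1. *Every admissible load has exactly one state.*
2. *$P_2$ has a solution for every weakly continuous $\mathscr J$ and every weakly lower semicontinuous $j$.*
3. *$P_2$ has a solution for (4.4) with $\nu=0$ and every $y_d\in L^2(\Omega)$.*

(ii) *If $U_{mult}$ has an interior point, then for every $\nu_0>0$ there are $y_+\in V$, $v_+\in U_{ad}$ and $\tau>0$ such that $P_2$ with (4.4) has no solution whenever*
$$0\le\nu\le\nu_0,\qquad|y_d-y_+|_0\le\tau,\qquad\nu^{1/2}|v_d-v_+|_0\le\tau. \tag{4.5}$$

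*Proof.* We begin with (ii), using the objects of Lemma 4.1.

**Step 1: a linearization estimate in $L^2(\Omega)$.** Choose an open ball $O\subset V$ centred at $y_1$ such that $y_2\notin\overline O$ and $G'\ge\kappa I$ on $O$, with $\kappa>0$. Each load has at most one state in $\overline O$.

Let $y,y'\in O$ be states of $v,v'\in U_{ad}$, and put
$$d=y'-y,\qquad h=G'(y)^{-1}M(v'-v).$$
Strong monotonicity gives
$$\kappa\|d\|^2\le(v'-v,d)_0\le2K|d|_0 .$$
Moreover $h-d=G'(y)^{-1}[C(y')-C(y)-C'(y)d]$. By (1.3), for every $\alpha>0$,
$$|h-d|_0\le c\|d\|_{1,4}^2\le c\,(2K\alpha/\kappa+c_\alpha|d|_0)\,|d|_0 .$$
Choosing first $\alpha$ and then $\sigma>0$ small, we obtain
$$|h-d|_0\le\tfrac12|d|_0\quad\text{if }|d|_0\le3\sigma. \tag{4.6}$$
This is an estimate of the tangential cone type used for inverse problems [5].

The topologies of $V$ and $L^2(\Omega)$ coincide on the compact set $S(U_{ad})$. After decreasing $\sigma$, we therefore also have
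$$y\in S(U_{ad}),\quad|y-y_1|_0\le3\sigma\quad\Longrightarrow\quad y\in O. \tag{4.7}$$

**Step 2: the choice of data.** Take $0<t_-<t_*<t_+<1$ and put $v_\pm=t_\pm w$. If $t_\pm$ are close to $t_*$, these loads have states $y_\pm\in O$, and
$$|y_\pm-y_1|_0\le\sigma/2,\qquad\nu_0^{1/2}|v_+-v_-|_0\le\sigma/2 .$$
Furthermore $S(v_-)=\{y_-\}$, while $v_+$ has a nondegenerate state outside $\overline O$.

The set $U_0=\{v\in U_{ad}\mid S(v)\subset O\}$ contains $v_-$ and is relatively open by Lemma 1.1(ii). We claim that
$$\beta:=\inf\{|y-y_+|_0\mid y\in S(U_0)\}>0 .$$
Otherwise states of some $v_n\in U_0$ would tend to $y_+$ in $L^2(\Omega)$, hence in $V$. Then $Mv_n\to Mv_+$. The inverse function theorem would give $v_n$ a state outside $\overline O$ for large $n$, which is impossible.

Put $\tau=\min(\sigma/2,\beta/4)$.

**Step 3: no load is optimal.** Assume (4.5), and suppose that $u$ solves $P_2$. Then
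$$J(u)\le J(v_-)\le(3\sigma/2)^2+\sigma^2<4\sigma^2 .$$
Every $y\in S(u)$ thus satisfies $|y-y_d|_0\le2\sigma$, and so $|y-y_1|_0\le3\sigma$. By (4.7), $u\in U_0$. Let $y$ be its only state and put $d=y_+-y$. Then $\beta\le|d|_0\le3\sigma$.

For small $s\ge0$ the load $u+s(v_+-u)$ stays in $U_0$. Its only state is differentiable in $s$, with derivative $h=G'(y)^{-1}M(v_+-u)$ at $0$. Optimality gives
$$0\le(y-y_d,h)_0+\nu(u-v_d,v_+-u)_0 .$$
Since $y-y_d=-d+(y_+-y_d)$, estimate (4.6) bounds the first term by $-\frac12|d|_0^2+\frac32\tau|d|_0$. The second is at most $\frac\nu4|v_+-v_d|_0^2\le\frac14\tau^2$. As $\tau\le|d|_0/4$, we reach
$$0\le\Big(-\frac12+\frac38+\frac1{64}\Big)|d|_0^2<0 .$$
This contradiction proves (ii).

**Proof of (i).** Under statement 1, Lemma 1.1(ii) shows that weakly convergent admissible loads have strongly convergent states. Hence $J$ is weakly lower semicontinuous, and statement 2 follows. Clearly 2 implies 3.

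Suppose that statement 1 fails. If $U_{mult}$ has an interior point, statement 3 fails by (ii). Otherwise take $v\in U_{mult}$ and admissible loads $v_n\to v$ with $S(v_n)=\{y_n\}$. Along a subsequence $y_n\to\bar y\in S(v)$.

For $y_d=\bar y$ and $\nu=0$ we then have $m=0$. A solution $u$ would satisfy $S(u)=\{\bar y\}$. But then $Mu=G(\bar y)=Mv$, so $u=v$, contrary to $v\in U_{mult}$. ∎

Theorems 1.1 and 4.1 together give the threshold.

**Corollary 4.1.** *Let $U_{ad}=\varrho W$, with $W$ and $\varrho_*\in(0,\infty)$ as in Theorem 1.1. For example, $W$ may be the unit ball of $L^2(\Omega)$ or of $L^\infty(\Omega)$.*

*If $\varrho<\varrho_*$, Problem $P_2$ is solvable for all costs of Section 3. If $\varrho>\varrho_*$, it has no solution for the cost $|y-y_d|_0^2+\nu|v|_0^2$, for all $y_d$ in a nonempty open subset of $L^2(\Omega)$ and all sufficiently small $\nu\ge0$.*

**Remark 4.1.** Passing to the limit in the penalization can destroy near-optimality. In the situation of Theorem 4.1(ii), let $u$ be a weak limit of $u_{\varepsilon_n}$, $\varepsilon_n\to0$. Then $u\notin U_0$, since otherwise it would solve $P_2$ by Theorem 3.1(ii). By (4.7), $J(u)>4\sigma^2$.

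On the other hand, $J(u_\varepsilon)\to m\le J(v_-)$. With $\sigma$ fixed, this bound can be made arbitrarily small by decreasing $t_+-t_-$ and $\tau$. Thus the controls $u_\varepsilon$ are nearly optimal for $P_2$, whereas their limit is not.

**Remark 4.2.** The exceptional set in Theorem 2.1 cannot be omitted, for any plate satisfying (1.2). Apply Lemma 4.1 to a large ball and keep the notation above. The set $A=\{v\in L^2(\Omega)\mid S(v)\not\subset O\}$ is weakly sequentially closed, and it contains $v_*$ but not $v_-$. Let $u\in A$ be nearest to $v_-$. For $t_-$ close to $t_*$, the load $u$ is close to $v_*$, so $S(u)$ is finite and misses $\partial O$.

Now let $U_{ad}$ be the ball having the segment from $v_-$ to $u$ as a diameter. It meets $A$ only at $u$. A state $y_0\in S(u)\setminus\overline O$ is thus isolated in $S(U_{ad})$, and hence degenerate. Take $0\ne\eta\in\ker G'(y_0)$. For small $s>0$, the pair $(y_0,u)$ solves $P_1$ with $\mathscr J(y)=|y-y_0-s\eta|_0^2$ and $j=0$. Testing the equation in (2.1) with $\eta$ forces $\lambda_0=0$.

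**Remark 4.3.** Condition (4.1) excludes loads confined to a smaller part of the plate, and the equivalence in Theorem 4.1 is not asserted for them. Nor is a rate of convergence asserted when $U_{ad}$ is infinite-dimensional and $P_2$ has no solution.
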